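\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}

\title{Short Proofs of the Polynomial Lyapunov Certificate and of\\
Convergence for Q-Learning and Its Smooth Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Na use a weighted polynomial of degree $2p$ to certify stability of
the ordinary differential equation (ODE) $\dot x=D(F(x)-x)$ when $F$ equals,
or is uniformly close to, an $\infty$-norm contraction. Through the ODE method
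they deduce almost-sure convergence of Q-learning with the max, log-sum-exp
(LSE), and mellowmax operators, and convergence to an error set with the
Boltzmann operator. We give short proofs of the certificate and of the
convergence theorems under the original hypotheses. One calculation yields the
contractive and perturbed certificates together. For the stochastic iterates,
we evaluate the noise at the fixed point and add the tail of the noise series
to the error. The distance from this shifted error to a suitable box is
eventually non-increasing, and its limit must be zero. This treats all four
operators at once and needs no stochastic-approximation theorem, auxiliary
averaging recursion, or separate proof of boundedness. Its only probabilistic
input is Kolmogorov's theorem on series of independent variables. The same
proofs remove the factor $w_{\max}/w_{\min}$ from the Boltzmann error radius.
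\end{abstract}

\section{Introduction}

In reinforcement learning, an agent must find good decisions from sampled
transitions of a system that it does not know. Q-learning~\citep{watkins}
keeps a table of action values and repeatedly moves one entry toward a sampled
Bellman target. Its smooth variants form that target with log-sum-exp (LSE),
mellowmax, or Boltzmann softmax in place of the
maximum~\citep{haarnoja,asadi,pan}.

\citet{leena} analyze all four algorithms through an ordinary differential
equation (ODE). Their main result has two parts. The first is a polynomial
Lyapunov certificate for the ODE (their Theorems 1--4). The second is
almost-sure convergence of the algorithms (their Theorems 11 and 12). The
passage from the first to the second uses the theorem of \citet{borkarmeyn}
for three of the operators and a set-convergence theorem of \citet{borkar} for
the fourth. To apply these results, they also establish a scaling limit of the
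vector field, stability of the limiting system, a conditional variance bound,
and, in the Boltzmann case, a global Lipschitz bound and boundedness of the
iterates.

Our main idea is to compare the operator with its target and with no other
point. The property that we use, in both continuous and discrete time, is
\begin{equation}\label{eq:key}
\|F(x)-x^*\|_\infty\le\alpha\|x-x^*\|_\infty+\eta
\qquad\text{for all }x\in\R^n,
\end{equation}
where $\alpha\in(0,1)$ and $\eta\ge0$. In each setting we track the amount by
which a norm of the error exceeds a fixed radius. This excess is monotone
whether or not $\eta$ vanishes, so the Boltzmann case needs no argument of its
own. We obtain the following.
\begin{enumerate}
\item \textbf{One proof for both certificates.}
A one-line derivative estimate and one integrating factor give Theorems 1--4
of \citet{leena} and the norm and invariant-set estimates that accompany them.

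\item \textbf{A direct proof of almost-sure convergence.}
A short deterministic lemma, proved from scratch, replaces both
stochastic-approximation theorems and all five verifications listed above.

\item \textbf{A smaller Boltzmann error set.}
The radius is $\gamma\lambda\ln|\cA|/(1-\gamma)$. The radius in \citet{leena}
is larger by the ratio of the largest sampling probability to the smallest.
\end{enumerate}
The derivative estimate for an exact contraction was already short, and our
version of that step is only a streamlining. The substantial savings are in
the perturbed case and, above all, in the convergence theorem.

\subsection{Related work}

\noindent{\bf Smooth Q-learning algorithms:}
\citet{asadi} show that mellowmax is non-expansive and that Boltzmann softmax
need not be. \citet{pan} bound the Boltzmann approximation error and obtain a
limiting error of at most $\lambda\ln|\cA|/(1-\gamma)$ for value iteration.
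Lemma~\ref{lem:op} collects these known facts about the operators. Convergence
of Q-learning with a general non-expansion goes back to \citet{szepesvari},
and \citet{szita} extend that theory to persistent errors.

\medskip\noindent{\bf ODE-based and Lyapunov analysis of Q-learning:}
Norms serve as Lyapunov functions for $\dot x=F(x)-x$ in \citet{soumyanath}.
We take the polynomial $W_p$ and the weights $w_i=1/d_i$ from \citet{leena}.
\citet{chen} use a smooth Lyapunov function directly in discrete time.
Following that approach, \citet{zhang} gives a compact proof of almost-sure
convergence with a squared $p$-norm. It combines a drift inequality, a
second-order smoothness bound, a growth bound on the noise, and the
Robbins--Siegmund theorem. Our convergence proof uses none of these.

\medskip\noindent{\bf Direct analysis of Q-learning:}
The proof of \citet{watkins}, written out in full by \citet{regehr},
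constructs an auxiliary decision process and invokes a Robbins--Monro theorem.
\citet{tsitsiklis} and \citet{jaakkola} combine a noise-averaging lemma with
rescaling arguments and successively smaller bounds, in the manner of the
nested boxes used for asynchronous iterations~\citep{bertsekas}. The recent
survey of \citet{belomestny} also passes through a separate convergence lemma
for an auxiliary noise process.

The two devices in our proof are both known. Evaluating the noise at the fixed
point is the idea of \citet{szepesvari}, whose argument is the closest to ours.
They need convergence of an auxiliary averaging recursion, which they transfer
to the iterates by perturbation and rescaling lemmas. \citet{wainwright} uses
the same noise to sandwich the error of synchronous Q-learning by means of
three auxiliary sequences. Adding the tail of a convergent noise series is a
classical change of variables~\citep{delyon,kushner}, and
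\citet[proof of Theorem 2.8]{bravo} apply it to an averaging recursion. Our
simplification is to apply this change of variables directly to the nonlinear,
asynchronous error recursion, with the noise evaluated at the fixed point. No
auxiliary recursion is then left to analyze, and a single monotone sequence
gives both boundedness and convergence.

\section{Preliminaries}

\subsection{Markov decision process}

Let $\cS$ and $\cA$ be finite sets of states and actions. Write
$P(s'\mid s,a)$ for the transition probabilities, $r(s,a,s')\in\R$ for the
rewards, and $\gamma\in(0,1)$ for the discount factor. A Q-function is a vector
in $\R^n$, where $n=|\cS\times\cA|$, with coordinates $i=(s,a)$. Each map
$h:\R^{\cA}\to\R$ defines a Bellman operator
\[
F_h(Q)(s,a):=\sum_{s'\in\cS}P(s'\mid s,a)
\bigl[r(s,a,s')+\gamma h(Q(s',\cdot))\bigr].
\]

\subsection{Definitions}

We write $b_+:=\max\{b,0\}$, and $e_i$ denotes the $i$th unit vector. Given
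positive numbers $d_1,\dots,d_n$, put $D:=\operatorname{diag}(d_i)$ and
$w_i:=1/d_i$. The smallest and largest weights are $w_{\min}$ and $w_{\max}$.
For an integer $p\ge1$, let
\[
\|z\|_{2p,w}:=\Bigl(\sum_iw_iz_i^{2p}\Bigr)^{1/(2p)},\qquad
W_p(z):=\frac1{2p}\sum_iw_iz_i^{2p}.
\]
The norm with unit weights is $\|z\|_{2p}$. It is at least $\|z\|_\infty$, and
both norms tend to $\|z\|_\infty$ as $p\to\infty$.

For a temperature $\lambda>0$, the four operators are
\begin{align*}
h_{\max}(q)&:=\max_aq_a,&
h_{\rm lse}(q)&:=\lambda\ln\sum_ae^{q_a/\lambda},\\
h_{\rm mm}(q)&:=h_{\rm lse}(q)-\lambda\ln|\cA|,&
h_{\rm bz}(q)&:=\frac{\sum_aq_ae^{q_a/\lambda}}{\sum_ae^{q_a/\lambda}}.
\end{align*}
From now on $h$ is any one of them. We attach to it a reference operator and a
tolerance:
\[
(\bar h,\delta):=
\begin{cases}
(h,\,0),&h\in\{h_{\max},h_{\rm lse},h_{\rm mm}\},\\
(h_{\max},\,\lambda\ln|\cA|),&h=h_{\rm bz}.
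\end{cases}
\]

\begin{lemma}[Operator comparison]\label{lem:op}
For all $q,q'\in\R^{\cA}$, we have
$|h(q)-\bar h(q')|\le\|q-q'\|_\infty+\delta$.
\end{lemma}
\noindent See Appendix~\ref{app:op} for the proof. Applied to $\bar h$ itself,
the lemma shows that $F_{\bar h}$ is a $\gamma$-contraction in the
$\infty$-norm. Let $Q_e$ be its unique fixed point. For the max and Boltzmann
operators, $Q_e$ is the optimal Q-function $Q^*_{\max}$. The target set is
\[
\cH:=\Bigl\{Q\in\R^n:\|Q-Q_e\|_\infty\le\frac{\gamma\delta}{1-\gamma}\Bigr\},
\]
which is the single point $Q_e$ in the three contractive cases. Distances to
$\cH$ are measured in the $\infty$-norm.

\section{Stability of nonlinear ODE models under approximate contraction}

We begin with the system
\begin{equation}\label{eq:ode}
\dot x_t=D\bigl(F(x_t)-x_t\bigr),\qquad x_0\in\R^n.
\end{equation}

\begin{theorem}[Polynomial certificate]\label{thm:cert}
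Let $F:\R^n\to\R^n$ be locally Lipschitz and satisfy~\eqref{eq:key}. Then
\eqref{eq:ode} has a unique solution on $[0,\infty)$. Put $z_t:=x_t-x^*$. For
any integer $p\ge1$ with $\theta:=\alpha n^{1/(2p)}<1$, put
\[
c:=\frac{1-\theta}{w_{\max}},\qquad
\rho_p:=\frac{n^{1/(2p)}\eta}{1-\theta}.
\]
Then, for all $t\ge0$,
\begin{align}
\frac d{dt}W_p(z_t)
&\le-(1-\theta)\|z_t\|_{2p}^{2p}+n^{1/(2p)}\eta\|z_t\|_{2p}^{2p-1},
\label{eq:drift}\\
\bigl(\|z_t\|_{2p,w}-w_{\max}^{1/(2p)}\rho_p\bigr)_+
&\le e^{-ct}\bigl(\|z_0\|_{2p,w}-w_{\max}^{1/(2p)}\rho_p\bigr)_+,
\label{eq:excess}\\
\Bigl(\|z_t\|_\infty-\frac\eta{1-\alpha}\Bigr)_+
&\le e^{-(1-\alpha)t/w_{\max}}
\Bigl(\|z_0\|_\infty-\frac\eta{1-\alpha}\Bigr)_+.
\label{eq:sup}
\end{align}
\end{theorem}

The next statement records Theorems 1 and 2 of \citet{leena} as special cases.

\begin{corollary}[Contractive and perturbation certificates]\label{cor:cert}
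Let $F'$ be an $\infty$-norm contraction with factor $\alpha\in(0,1)$ and fixed
point $x^*$, and let $2p>\lceil\ln n/\ln(\alpha^{-1})\rceil$. Use the notation
of Theorem~\ref{thm:cert}.
\begin{enumerate}
\item If $F=F'$, then
\[
\frac d{dt}W_p(z_t)\le-(1-\theta)\|z_t\|_{2p}^{2p}\le-2pc\,W_p(z_t),
\qquad W_p(z_t)\le e^{-2pct}W_p(z_0).
\]
The point $x^*$ is the only equilibrium, and it is globally exponentially
stable.
\item If $F$ is Lipschitz and $\sup_x\|F(x)-F'(x)\|_\infty\le\eta$, then
\eqref{eq:drift} holds, $W_p(z_t)$ strictly decreases while
$\|z_t\|_{2p}>\rho_p$, and
\[
\|z_t\|_{2p,w}\le e^{-ct}\|z_0\|_{2p,w}+w_{\max}^{1/(2p)}\rho_p.
\]
\end{enumerate}
\end{corollary}
\noindent Both statements are proved in Appendix~\ref{app:cert}. The constants
agree with those of \citet{leena}, except that their additive term in part 2
is ours multiplied by $(w_{\max}/w_{\min})^{1-1/(2p)}\ge1$. The radius in
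\eqref{eq:sup} cannot be lowered under~\eqref{eq:key}: with $x^*=0$, the map
$F(x)=\alpha x+\eta\mathbf 1$ has a fixed point at exactly that distance.

\section{ODE model of Q-learning and its smooth variants}

The mean dynamics of Q-learning are
\begin{equation}\label{eq:qode}
\dot Q_t=D\bigl(F_h(Q_t)-Q_t\bigr),
\end{equation}
where $D$ holds the sampling probabilities for asynchronous updates and equals
$I$ for synchronous updates.

\begin{theorem}\label{thm:qode}
For each of the four operators and each positive diagonal $D$, the conclusions
of Theorem~\ref{thm:cert} hold for~\eqref{eq:qode} with $x^*=Q_e$,
$\alpha=\gamma$, and $\eta=\gamma\delta$. In particular, $\cH$ is positively
invariant and
\[
\operatorname{dist}(Q_t,\cH)\le
e^{-(1-\gamma)t/w_{\max}}\operatorname{dist}(Q_0,\cH).
\]
For the max, LSE, and mellowmax operators, part 1 of Corollary~\ref{cor:cert}
applies as well.
\end{theorem}
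\noindent Appendix~\ref{app:qode} contains the substitution that proves this.
The statement includes Theorems 3, 4, 9, and 10 of \citet{leena}.

\section{Q-learning and its smooth variants}

We study the algorithm and sampling model of \citet{leena}. Here $d$ is a
probability distribution on $\cS\times\cA$, and $h$ selects the variant.

\begin{algorithm}[ht]
\caption{Asynchronous Q-learning with operator $h$}\label{alg}
\begin{algorithmic}[1]
\State Choose any $Q_0\in\R^n$
\For{$k=0,1,\dots$}
\State Draw $i_k=(s_k,a_k)\sim d$, and then $s_k'\sim P(\cdot\mid s_k,a_k)$
\State $Q_{k+1}=Q_k+\alpha_k\bigl[r(s_k,a_k,s_k')
+\gamma h(Q_k(s_k',\cdot))-Q_k(s_k,a_k)\bigr]e_{i_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
The triples $(s_k,a_k,s_k')$ are independent and identically distributed
(i.i.d.), and $d_i>0$ for every $i$. The step-sizes are positive numbers with
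$\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}
\noindent The step-sizes need not be monotone, and finitely many of them may
exceed one.

\section{Convergence analysis}

The discrete counterpart of~\eqref{eq:sup} involves no probability.

\begin{lemma}[Averaging with convergent noise]\label{lem:avg}
Let $\gamma\in(0,1)$ and $\eta\ge0$. Suppose that sequences in $\R^n$ satisfy
\begin{equation}\label{eq:rec}
z_{k+1}=(I-B_k)z_k+B_ku_k+\varepsilon_k,\qquad
\|u_k\|_\infty\le\gamma\|z_k\|_\infty+\eta,
\end{equation}
where $B_k=\operatorname{diag}(\beta_{k,1},\dots,\beta_{k,n})$ has entries in
$[0,1]$ for all large $k$. If $\sum_k\beta_{k,i}=\infty$ for every $i$ and the
series $\sum_k\varepsilon_k$ converges, then
\[
\limsup_{k\to\infty}\|z_k\|_\infty\le\frac\eta{1-\gamma}.
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:avg}. The series need not converge
absolutely, and $z_k$ is not assumed to be bounded.

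\begin{theorem}[Almost-sure convergence]\label{thm:conv}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies
$\operatorname{dist}(Q_k,\cH)\to0$ almost surely. That is, $Q_k\to Q_e$ for the
max, LSE, and mellowmax operators, while for the Boltzmann operator
\[
\limsup_{k\to\infty}\|Q_k-Q^*_{\max}\|_\infty
\le\frac{\gamma\lambda\ln|\cA|}{1-\gamma}.
\]
\end{theorem}
\noindent This contains Theorems 11 and 12 of \citet{leena}, and
Appendix~\ref{app:conv} derives it from Lemma~\ref{lem:avg}. The derivation is
short because Lemma~\ref{lem:op} holds for each sampled next state, before any
expectation is taken. The dependence of the target on $Q_k$ can therefore be
placed entirely in $u_k$. The remaining noise is $\alpha_k$ times a bounded
i.i.d.\ sequence that does not involve the iterates.

\section*{Conclusion}

The polynomial certificate and the convergence of all four algorithms follow
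from one comparison with the target, inequality~\eqref{eq:key}. In continuous
time it makes the excess of the error over a fixed radius decay exponentially.
In discrete time it makes the excess decrease to zero once the error is shifted
by the tail of the noise. The two arguments are independent, so a reader who
wants only almost-sure convergence needs just Appendices~\ref{app:op},
\ref{app:avg}, and~\ref{app:conv}.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proof of Lemma~\ref*{lem:op}}\label{app:op}

\begin{framed}
\noindent\textbf{Restatement.}
$|h(q)-\bar h(q')|\le\|q-q'\|_\infty+\delta$ for all $q,q'$.
\end{framed}

\begin{proof}
The map $\bar h$ is non-decreasing in each coordinate, and
$\bar h(q+b\mathbf 1)=\bar h(q)+b$ for $b\in\R$. Apply it to
$q\le q'+\|q-q'\|_\infty\mathbf 1$, and then exchange $q$ and $q'$. This gives
$|\bar h(q)-\bar h(q')|\le\|q-q'\|_\infty$.

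It remains to show that $|h-\bar h|\le\delta$ when $h=h_{\rm bz}$. The weights
$\pi_a:=e^{q_a/\lambda}/\sum_{a'}e^{q_{a'}/\lambda}$ satisfy
$0\le h_{\max}(q)-q_a\le\lambda\ln(1/\pi_a)$. Averaging against $\pi$ and using
concavity of the logarithm, we get
\[
0\le h_{\max}(q)-h_{\rm bz}(q)\le\lambda\sum_a\pi_a\ln\frac1{\pi_a}
\le\lambda\ln|\cA|.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref*{thm:cert}}\label{app:cert}

\begin{framed}
\noindent\textbf{Restatement.}
If $F$ is locally Lipschitz and satisfies~\eqref{eq:key}, then the solution
of~\eqref{eq:ode} is unique, global, and obeys \eqref{eq:drift}--\eqref{eq:sup}.
\end{framed}

\begin{proof}
Work on the interval of the unique maximal solution. Write $m:=2p$, $z:=z_t$,
and $N:=\|z\|_m$. By~\eqref{eq:key}, every coordinate of $u:=F(x_t)-x^*$
satisfies $|u_i|\le\alpha N+\eta$. Concavity of $b\mapsto b^{1-1/m}$, applied
to the numbers $z_i^m$, gives $\sum_i|z_i|^{m-1}\le n^{1/m}N^{m-1}$. Since
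$w_i\dot z_i=u_i-z_i$,
\[
\frac d{dt}W_p(z)=\sum_iz_i^{m-1}u_i-N^m
\le(\alpha N+\eta)n^{1/m}N^{m-1}-N^m
=-(1-\theta)N^{m-1}(N-\rho_p).
\]
This is~\eqref{eq:drift}.

Let $V:=w_{\max}^{-1/m}\|z\|_{m,w}$, so that $V\le N$ and
$W_p(z)=w_{\max}V^m/m$. Whenever $V>\rho_p$, the function $V$ is positive,
hence differentiable, and
\[
w_{\max}V^{m-1}\dot V\le-(1-\theta)N^{m-1}(N-\rho_p)
\le-(1-\theta)V^{m-1}(V-\rho_p).
\]
Thus the continuous function $g(t):=e^{ct}(V-\rho_p)$ is non-increasing on
every interval on which it is positive. It follows that $g(t)\le g(0)_+$, which
is~\eqref{eq:excess}. In particular the maximal solution is bounded, so it
exists for all $t\ge0$. Finally, $\theta<1$ for all large $p$, and letting
$p\to\infty$ in~\eqref{eq:excess} at fixed $t$ gives~\eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
The condition on $p$ gives $n\alpha^{2p}<1$, that is, $\theta<1$. The triangle
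inequality and $F'(x^*)=x^*$ give~\eqref{eq:key}, with $\eta=0$ in part 1.
Part 2 is then read off from \eqref{eq:drift} and~\eqref{eq:excess}. For
part 1, combine~\eqref{eq:drift} with $2pW_p(z)\le w_{\max}\|z\|_{2p}^{2p}$.
Inequality~\eqref{eq:excess} becomes
$\|z_t\|_{2p,w}\le e^{-ct}\|z_0\|_{2p,w}$. This is global exponential
stability, it excludes any other equilibrium, and its $2p$th power is the bound
on $W_p$.
\end{proof}

\section{Proof of Theorem~\ref*{thm:qode}}\label{app:qode}

\begin{framed}
\noindent\textbf{Restatement.}
Theorem~\ref{thm:cert} applies to $F_h$ with
$(x^*,\alpha,\eta)=(Q_e,\gamma,\gamma\delta)$, and $\cH$ is positively
invariant and exponentially attracting.
\end{framed}

\begin{proof}
The map $F_h$ is a $\gamma$-contraction in the first three cases and is smooth
in the Boltzmann case, so it is locally Lipschitz. Averaging Lemma~\ref{lem:op}
over the next state gives
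\[
\|F_h(Q)-Q_e\|_\infty=\|F_h(Q)-F_{\bar h}(Q_e)\|_\infty
\le\gamma\|Q-Q_e\|_\infty+\gamma\delta,
\]
which is~\eqref{eq:key}. The left side of~\eqref{eq:sup} equals
$\operatorname{dist}(Q_t,\cH)$, which proves both attraction and invariance.
\end{proof}

\section{Proof of Lemma~\ref*{lem:avg}}\label{app:avg}

\begin{framed}
\noindent\textbf{Restatement.}
Suppose that \eqref{eq:rec} holds, $\beta_{k,i}\in[0,1]$ for large $k$,
$\sum_k\beta_{k,i}=\infty$ for all $i$, and $\sum_k\varepsilon_k$ converges.
Then $\limsup_k\|z_k\|_\infty\le\eta/(1-\gamma)$.
\end{framed}

\begin{proof}
Let $\tau_k:=\sum_{j\ge k}\varepsilon_j$, which tends to zero, and let
$y_k:=z_k+\tau_k$. Because $\varepsilon_k+\tau_{k+1}=\tau_k$,
\begin{equation}\label{eq:shift}
y_{k+1}=(I-B_k)y_k+B_k(u_k+\tau_k).
\end{equation}
Fix $\rho>\eta/(1-\gamma)$ and put $M_k:=(\|y_k\|_\infty-\rho)_+$. After
discarding finitely many indices, we have $\beta_{k,i}\in[0,1]$ and
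$\eta+2\|\tau_k\|_\infty\le(1-\gamma)\rho$. Hence
\begin{equation}\label{eq:target}
\|u_k+\tau_k\|_\infty\le\gamma\|y_k\|_\infty+\eta+2\|\tau_k\|_\infty
\le\rho+\gamma M_k.
\end{equation}
By \eqref{eq:shift} and~\eqref{eq:target}, each coordinate of $y_{k+1}$ is a
convex combination of two numbers of absolute value at most $\rho+M_k$. So
$M_k$ is non-increasing and has a finite limit $M\ge0$.

Fix $K$ and put $L:=\rho+\gamma M_K$. For $k\ge K$, the same two relations give
\[
|y_{k+1,i}|-L\le(1-\beta_{k,i})\bigl(|y_{k,i}|-L\bigr).
\]
The factors $1-\beta_{k,i}$ are non-negative, and their product over $k\ge K$
is zero because $\sum_k\beta_{k,i}=\infty$. Therefore
$\limsup_k|y_{k,i}|\le L$ for each of the finitely many $i$, and so
$M\le\gamma M_K$. Letting $K\to\infty$ gives $M\le\gamma M$, whence $M=0$. Thus
$\limsup_k\|z_k\|_\infty=\limsup_k\|y_k\|_\infty\le\rho$ for every
$\rho>\eta/(1-\gamma)$.
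\end{proof}

\section{Proof of Theorem~\ref*{thm:conv}}\label{app:conv}

\begin{framed}
\noindent\textbf{Restatement.}
Under Assumption~\ref{ass},
$\limsup_k\|Q_k-Q_e\|_\infty\le\gamma\delta/(1-\gamma)$ almost surely.
\end{framed}

We use Kolmogorov's theorem~\citep[Section 12.2]{williams}: if $X_k$ are
independent real random variables with mean zero and
$\sum_k\mathbb E X_k^2<\infty$, then $\sum_kX_k$ converges almost surely.

\begin{proof}
Put $z_k:=Q_k-Q_e$, $B_k:=\alpha_ke_{i_k}e_{i_k}^\top$, and
\begin{align*}
u_k&:=\gamma\bigl[h(Q_k(s_k',\cdot))-\bar h(Q_e(s_k',\cdot))\bigr]e_{i_k},\\
\xi_k&:=\bigl[r(s_k,a_k,s_k')+\gamma\bar h(Q_e(s_k',\cdot))
-Q_e(s_k,a_k)\bigr]e_{i_k}.
\end{align*}
The update of Algorithm~\ref{alg} reads
$z_{k+1}=(I-B_k)z_k+B_ku_k+\alpha_k\xi_k$. Lemma~\ref{lem:op} gives
$\|u_k\|_\infty\le\gamma\|z_k\|_\infty+\gamma\delta$. Since $\alpha_k\to0$, the
entries $\beta_{k,i}=\alpha_k\mathbf 1\{i_k=i\}$ lie in $[0,1]$ for large $k$.

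The vectors $\xi_k$ are i.i.d., take finitely many values, and have mean
$D(F_{\bar h}(Q_e)-Q_e)=0$. As $\sum_k\alpha_k^2<\infty$, Kolmogorov's theorem,
applied to each coordinate, shows that
\[
\sum_k\alpha_k\xi_k\qquad\text{and}\qquad
\sum_k\alpha_k\bigl(\mathbf 1\{i_k=i\}-d_i\bigr)\quad(i=1,\dots,n)
\]
all converge almost surely. Because $d_i\sum_k\alpha_k=\infty$, convergence of
the second series forces $\sum_k\beta_{k,i}=\infty$. Lemma~\ref{lem:avg}, with
$\varepsilon_k=\alpha_k\xi_k$ and $\eta=\gamma\delta$, therefore applies to
almost every sample path.
\end{proof}

\end{document}
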